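# A short proof of the two-point reduction in chance-constrained probability measure optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a decision at random can lower the expected cost of a chance-constrained problem. Shen, Wang, Wu, Ito and Imura showed that, in *Chance-Constrained Probability Measure Optimization* (CCPMO), randomizing between two decisions is enough. Does this reduction require convex geometry or approximation of measures? This paper shows that it requires neither. We first observe that the optimal two-point value imposes one inequality on each pair formed by a safe and an unsafe decision. We then integrate this inequality once in each variable, which shows that no feasible probability measure does better. The argument uses only linearity and positivity of the integral. It needs neither of the two regularity assumptions of the original theorem, and it also yields the existence of an optimal measure. Finally, two examples illustrate cases in which those assumptions fail.

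## 1 Introduction

Chance constraints let a decision maker accept a prescribed risk in exchange for a lower cost. When a decision is drawn at random, this risk can be distributed unevenly, with a cautious decision compensating for a cheap but risky one. The effect has been used in stochastic optimal control (Ono et al., 2016; Schmid et al., 2023) and in safe reinforcement learning (Shen et al., 2024).

Shen et al. (2023) formulated the search for the best randomization as CCPMO, an optimization over all Borel probability measures on a compact set. Their main result, Theorem 2 of that paper, states that measures with at most two atoms achieve the optimal value. They obtain an optimal measure from Prokhorov's theorem and pass to finitely supported measures by the law of large numbers. They then reformulate the problem in terms of violation levels, and apply the supporting hyperplane theorem and Carathéodory's theorem.

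Other routes to such reductions fall into three streams.

(a) *Atomic representation.* The theorem of Richter (1957) replaces a measure by three atoms with the same cost and risk, and a linear programming step removes one atom. Henrion et al. (2026, Section 4.2) develop this route for general moment problems. Ono et al. (2016) treat finite mixtures by Carathéodory's theorem.

(b) *Extreme points.* One shows that an extreme feasible measure is optimal, and then bounds its number of atoms (Winkler, 1988). Recent proofs of this bound are given by Bauch et al. (2026) and Henrion et al. (2026).

(c) *Duality.* One finds a Lagrange multiplier and mixes minimizers of the Lagrangian (Ono et al., 2016; Schmid et al., 2023).

The closest antecedent of the present argument lies in probability theory. It is the classical formula that writes a zero-mean law on the real line as a mixture of zero-mean two-point laws. The formula is used in Skorokhod embedding (Kallenberg, 2002, Chapter 14); see Pinelis (2008) and Domansky (2011) for variants. We borrow from it the balancing weights and the idea of integrating over pairs of opposite sign. The resulting pairwise inequality is of the type found in Fourier–Motzkin elimination and in the one-dimensional step of the Hahn–Banach theorem. Integrating a two-variable inequality is also the standard device for Chebyshev's integral inequality.

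The contribution of this paper is a proof in which no mixture, convex hull or multiplier has to be constructed. The equality of optimal values is not new, even under our weaker hypotheses, since it also follows from stream (a). Specifically, we give: (a) existence of an optimal two-point decision, using only finite-dimensional compactness (Section 3); (b) a direct proof that this decision is optimal among all probability measures (Section 4 and Appendix A); (c) examples and a comparison with the earlier routes (Section 5). None of the results cited above is used in the proofs.

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be compact and let $J:\mathcal X\to\mathbb R$ be continuous. Let $\xi$ be a random vector with values in $\Xi\subseteq\mathbb R^s$, and let $h:\mathcal X\times\Xi\to\mathbb R^m$ be continuous. With $\bar h:=\max_i h_i$, the decision $x$ satisfies all constraints with probability

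$$
\mathbb P(x):=\mathsf{Pr}\{\bar h(x,\xi)\le 0\}.
$$

Fix a violation level $\alpha\in[0,1]$.

### 2.1 Deterministic decision-making

The deterministic problem is

$$
\min_{x\in\mathcal X}\ J(x)\quad\text{s.t.}\quad \mathbb P(x)\ge 1-\alpha. \tag{$Q_\alpha$}
$$

Write $\mathcal X_\alpha$ for its feasible set and $J^*_\alpha$ for its optimal value. We call a decision *safe* if it lies in $\mathcal X_\alpha$, and *unsafe* otherwise. We keep the standing feasibility convention of Shen et al. (2023).

**Assumption 1.** The set $\mathcal X_\alpha$ is nonempty.

**Example 1.** Let $\mathcal X=[0,1]$, $J(x)=-x$ and $h(x,\xi)=x\xi$, where $\xi$ is standard normal. Then $\mathbb P(0)=1$, and $\mathbb P(x)=1/2$ for $x>0$. For $\alpha<1/2$, the only safe decision is $0$, so $J^*_\alpha=0$. Choosing $x=1$ with probability $2\alpha$, and $x=0$ otherwise, gives violation probability $\alpha$ and expected cost $-2\alpha$.

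### 2.2 Probabilistic decision-making and CCPMO

Let $M(\mathcal X)$ be the set of Borel probability measures on $\mathcal X$. The CCPMO problem is

$$
\min_{\mu\in M(\mathcal X)}\ \int_{\mathcal X}J\,\mathsf d\mu
\quad\text{s.t.}\quad
\int_{\mathcal X}\mathbb P\,\mathsf d\mu\ge 1-\alpha. \tag{$P_\alpha$}
$$

The measurability of $\mathbb P$ is verified in Theorem 1. Restricting $\mu$ to the measures $t\delta_x+(1-t)\delta_y$, where $\delta_x$ is the unit mass at $x$, gives the two-point problem

$$
\begin{aligned}
\min_{(t,x,y)\in[0,1]\times\mathcal X^2}\ & tJ(x)+(1-t)J(y)\\
\text{s.t.}\quad & t\,\mathbb P(x)+(1-t)\,\mathbb P(y)\ge 1-\alpha.
\end{aligned}
\tag{$W_\alpha$}
$$

Denote the infima of Problems $P_\alpha$ and $W_\alpha$ by $\mathcal J^*_\alpha$ and $\mathcal J^{\mathsf w}_\alpha$, respectively.

**Remark 1.** Shen et al. (2023, Theorem 2) prove $\mathcal J^{\mathsf w}_\alpha=\mathcal J^*_\alpha$ when, in addition, $\xi$ has a continuous density and the following conditions hold:

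- **(H1)** $\mathsf{Pr}\{\bar h(x,\xi)=0\}=0$ for every $x\in\mathcal X$.
- **(H2)** The cost of an optimal measure can be approximated arbitrarily well by costs of measures with $\int_{\mathcal X}\mathbb P\,\mathsf d\mu>1-\alpha$.

None of these additional hypotheses is imposed below.

## 3 Existence of the optimal two-point solution

This section shows that Problem $W_\alpha$ attains its infimum. The argument is standard.

**Theorem 1.** *The function $\mathbb P$ is upper semicontinuous, and hence Borel measurable. If Assumption 1 holds, Problem $W_\alpha$ has an optimal solution.*

**Proof.** Let $x_k\to x$. Whenever $\bar h(x,\xi)>0$, continuity gives $\bar h(x_k,\xi)>0$ for all large $k$. Fatou's lemma, applied to the indicators of these events, yields

$$
1-\mathbb P(x)\le\liminf_{k\to\infty}\,\bigl(1-\mathbb P(x_k)\bigr).
$$

Thus $\mathbb P$ is upper semicontinuous.

Since $\mathbb P$ is bounded and both weights are nonnegative, $t\,\mathbb P(x)+(1-t)\,\mathbb P(y)$ is upper semicontinuous in $(t,x,y)$. The feasible set of Problem $W_\alpha$ is therefore a closed subset of the compact set $[0,1]\times\mathcal X^2$. It contains $(1,x,x)$ for any $x\in\mathcal X_\alpha$, so the continuous objective attains its minimum on it. ∎

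## 4 CCPMO Problem Reduction

The following theorem contains both the reduction theorem and the existence theorem of Shen et al. (2023), that is, their Theorems 2 and 1.

**Theorem 2.** *If Assumption 1 holds, then*

$$
\mathcal J^{\mathsf w}_\alpha=\mathcal J^*_\alpha .
$$

*Moreover, Problem $P_\alpha$ has an optimal solution, namely $t\delta_x+(1-t)\delta_y$ for any optimal solution $(t,x,y)$ of Problem $W_\alpha$.*

The complete proof is in Appendix A. Its idea is to mix a safe decision $x$ with an unsafe decision $y$ so that the chance constraint holds with equality. This mixture costs at least $\mathcal J^{\mathsf w}_\alpha$. Once the denominator of the weights is cleared, each side of that inequality is a function of $x$ times a function of $y$. It can therefore be integrated one variable at a time against any feasible measure.

The proof also tells us exactly when randomization helps. For $x\in\mathcal X_\alpha$ and $y\in\mathcal X\setminus\mathcal X_\alpha$, the weight and the cost of the mixture just described are

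$$
t_{xy}:=\frac{1-\alpha-\mathbb P(y)}{\mathbb P(x)-\mathbb P(y)},
\qquad
C(x,y):=t_{xy}J(x)+(1-t_{xy})J(y).
$$

**Corollary 1.** *If Assumption 1 holds, then, with $\inf\emptyset=+\infty$,*

$$
\mathcal J^*_\alpha=\min\Bigl\{J^*_\alpha,\ \inf_{x\in\mathcal X_\alpha,\ y\in\mathcal X\setminus\mathcal X_\alpha}C(x,y)\Bigr\}. \tag{1}
$$

*In particular, $\mathcal J^*_\alpha<J^*_\alpha$ if and only if $C(x,y)<J^*_\alpha$ for some safe $x$ and unsafe $y$.*

Corollary 1 is proved in Appendix B. It is not needed for Theorem 2.

## 5 Examples and Discussions

### 5.1 Examples without the regularity assumptions

In Example 1, condition (H1) fails at $x=0$, and $\mathbb P$ is discontinuous there. For $\alpha<1/2$ and $y\in(0,1]$, we have $t_{0y}=1-2\alpha$ and $C(0,y)=-2\alpha y$. Formula (1) gives $\mathcal J^*_\alpha=-2\alpha$, so the randomization in that example is optimal.

Condition (H2) fails whenever $\alpha=0$. In that case a Lagrange multiplier may not exist.

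**Example 2.** Let $\mathcal X=[0,1]$, $J(x)=-x$, $h(x,\xi)=x^2-\xi$ and $\alpha=0$, where $\xi$ is uniform on $[0,1]$. Then $\mathbb P(x)=1-x^2$. The only feasible measure is $\delta_0$, and $\mathcal J^*_0=\mathcal J^{\mathsf w}_0=0$. A multiplier $\lambda\ge0$ would have to satisfy $-x+\lambda x^2\ge0$ on $[0,1]$, which fails for small $x>0$.

### 5.2 Comparison of proofs

Table 1 lists what each route needs to obtain $\mathcal J^{\mathsf w}_\alpha\le\mathcal J^*_\alpha$.

**Table 1.** Ingredients of the proofs.

| Route | Ingredients |
|---|---|
| Shen et al. (2023) | Law of large numbers, auxiliary problems over violation levels, supporting hyperplane, Carathéodory's theorem |
| Atomic representation | Richter's theorem, then removal of the third atom |
| Extreme points | Optimality of an extreme measure, then a description of the extreme measures |
| Duality | Construction of a multiplier, with a further argument for cases such as Example 2 |
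| Classical mixture formula | Construction and verification of a mixture on $\mathcal X$, accounting for constraint slack and for mass on $\{\mathbb P=1-\alpha\}$ |
| Appendix A | One inequality, integrated once in each variable |

Among the earlier routes known to us, atomic representation is the quickest to state. Its work lies inside Richter's theorem, whose standard proof uses supporting hyperplanes, induction on dimension and Carathéodory's theorem. Appendix A has no such prerequisite. On the other hand, the general moment theorems cover any finite number of constraints, whereas our argument uses the fact that CCPMO has only one.

## 6 Conclusions and Future Work

We have derived the two-point reduction of CCPMO by integrating a single inequality between safe and unsafe decisions. The proof requires neither a continuous probability function nor strict feasibility. Combined with finite-dimensional compactness, it also produces an optimal measure. A question for future work is whether an equally direct argument gives the known bound of $K+1$ atoms under $K$ separate chance constraints.

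## References

Bauch, G., Nendel, M., & Sgarabottolo, A. (2026). Extreme points of sets of probability measures and $\varphi$-divergences. arXiv:2608.13358.

Domansky, V. (2011). Symmetric representations of distributions over $\mathbb R^2$ by distributions with not more than three-point supports. arXiv:1103.0174.

Henrion, D., Kružík, M., & Weis, S. (2026). Extreme points and faces in the moment problem. arXiv:2606.21391.

Kallenberg, O. (2002). *Foundations of Modern Probability* (2nd ed.). Springer.

Ono, M., El Chamie, M., Pavone, M., & Açıkmeşe, B. (2016). Mixed strategy for constrained stochastic optimal control. arXiv:1607.01478.

Pinelis, I. (2008). Optimal two-value zero-mean disintegration of zero-mean random variables. arXiv:0803.2068.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, 3, 147–162.

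Schmid, N., Fochesato, M., Li, S. H. Q., Sutter, T., & Lygeros, J. (2023). Computing optimal joint chance constrained control policies. arXiv:2312.10495.

Shen, X., Jiang, S., Wachi, A., Hashimoto, K., & Gros, S. (2024). Flipping-based policy for chance-constrained Markov decision processes. *Advances in Neural Information Processing Systems*, 37.

Shen, X., Wang, Y., Wu, Y., Ito, S., & Imura, J. (2023). Chance-constrained probability measure optimization. arXiv:2309.08231.

Winkler, G. (1988). Extreme points of moment sets. *Mathematics of Operations Research*, 13(4), 581–587.

## Appendix A. Proof of Theorem 2

Problem $W_\alpha$ is a restriction of Problem $P_\alpha$, so $\mathcal J^*_\alpha\le\mathcal J^{\mathsf w}_\alpha$. For the reverse inequality, define the bounded Borel functions

$$
f:=J-\mathcal J^{\mathsf w}_\alpha,\qquad g:=\mathbb P-(1-\alpha),
$$

and split $\mathcal X$ into $A:=\{g\ge0\}$ and $B:=\{g<0\}$. We must show that $\int_{\mathcal X} f\,\mathsf d\mu\ge0$ for every feasible $\mu$.

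**Step 1: The pairwise inequality.** For $x\in A$, the triple $(1,x,x)$ is feasible for Problem $W_\alpha$, so $f(x)\ge0$. For $x\in A$ and $y\in B$, the nonnegative weights

$$
t=\frac{-g(y)}{g(x)-g(y)},\qquad 1-t=\frac{g(x)}{g(x)-g(y)}
$$

satisfy $tg(x)+(1-t)g(y)=0$. Hence $(t,x,y)$ is feasible for Problem $W_\alpha$, and $tf(x)+(1-t)f(y)\ge0$. Multiplying by $g(x)-g(y)>0$ gives

$$
g(x)f(y)\ \ge\ f(x)g(y)\qquad(x\in A,\ y\in B). \tag{A.1}
$$

**Step 2: Integration.** Let $\mu$ be feasible for Problem $P_\alpha$. Write $f_A:=\int_Af\,\mathsf d\mu$, and define $f_B$, $g_A$, $g_B$ likewise. Then $f_A\ge0$ and $g_A+g_B\ge0$.

If $\mu(B)=0$, then $\int_{\mathcal X} f\,\mathsf d\mu=f_A\ge0$. Otherwise $g_A\ge-g_B>0$. Integrating (A.1) over $y\in B$ and then over $x\in A$ gives $g_Af_B\ge f_Ag_B$. Adding $g_Af_A$ to both sides,

$$
g_A\,(f_A+f_B)\ \ge\ f_A\,(g_A+g_B)\ \ge\ 0 .
$$

Dividing by $g_A$ gives $\int_{\mathcal X} f\,\mathsf d\mu\ge0$. This proves $\mathcal J^{\mathsf w}_\alpha=\mathcal J^*_\alpha$.

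Finally, Problem $W_\alpha$ has an optimal solution by Theorem 1. For any such solution $(t,x,y)$, the measure $t\delta_x+(1-t)\delta_y$ is feasible for Problem $P_\alpha$ and has cost $\mathcal J^*_\alpha$. ∎

## Appendix B. Proof of Corollary 1

Let $w$ be the right-hand side of (1). It is finite, because $J$ is bounded and $\mathcal X_\alpha\ne\emptyset$. It is an infimum of costs of feasible measures, so $w\ge\mathcal J^*_\alpha$.

Now put $f:=J-w$, and keep $g$, $A$, $B$ as in Appendix A. The inequality $w\le J^*_\alpha$ gives $f\ge0$ on $A$, and the inequalities $w\le C(x,y)$ give (A.1). Apart from boundedness and measurability, Step 2 of Appendix A uses only these two properties of $f$. Every feasible measure therefore costs at least $w$, which proves (1). The last assertion follows directly from (1). ∎
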